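# Log-Periodic Dependence on the Time Step of Feedback Stackelberg Equilibria in Linear Quadratic Rendezvous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained dynamic games are solved on a time grid, and the result is usually read as an approximation of a continuous-time equilibrium. We show that this reading fails for a basic class of games, even when the discrete game is solved exactly. Two players with scalar inputs and linear dynamics pay convex quadratic costs on the state and on their own input. They must bring a gap and its rate of change to zero at the final time. We consider exact sampling with shared constraints, provided the two inputs do not act proportionally on the gap, and Euler's scheme with one constraint per player. In both cases the unique feedback Stackelberg equilibrium has no limit as the step $h$ tends to zero. It is asymptotically periodic in $\log h$, with the same period for every game in the class. Its limit points form a circle of continuous-time feedback equilibria, and exchanging the players' roles shifts the phase by half a period. A penalty approximation in continuous time obeys the same law. These results hold for horizons below a positive bound that depends on the game. If the players are coupled only by the constraints, they hold for every horizon, and either player can be made to carry the whole maneuver by the choice of the step alone.

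## 1. Introduction

Feedback equilibria describe players who react to the evolving state of a dynamic game [1]. When the players also act in a fixed order within each stage, the relevant concept is the *feedback Stackelberg equilibrium* (FSE). In applications such as merging or docking, the interaction is carried largely by coupled constraints. The main prediction one wants from the model is then which player adjusts its plan to satisfy them.

Li, Sojoudi, Tomlin and Fridovich-Keil [7] gave optimality conditions and an interior point method for constrained FSE, following the work of Laine et al. [6] on Nash games. Both methods rest on constrained linear quadratic (LQ) games, and both were applied to discretized vehicle models. For the computed equilibrium to describe the vehicles, it should settle down when the time grid is refined. Without constraints this is routine for LQ games, as long as the coupled Riccati equations have a solution. A terminal constraint makes those equations singular at the final time, and the routine argument no longer applies.

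We determine what happens for the rendezvous constraint, under which two players must reach a prescribed gap at equal speed. The paper makes three contributions, all for two players with scalar inputs.

1. For the double integrator, we prove that the rescaled Riccati equations have a unique periodic orbit of a certain rank-one form. It attracts every solution of that form (Theorem 4.3). We denote its period by $\omega$.
2. For general LQ dynamics and state costs, and horizons below a positive bound, we prove that each of three approximations is asymptotically $\omega$-periodic in $\log h$ and does not converge (Theorem 5.3). The approximations are specified in Section 3.1. Exchanging the players' roles has the same asymptotic effect as dividing $h$ by $e^{\omega/2}$.
3. For players coupled only by the constraints, we remove the bound on the horizon. We show that for every initial state, both one-sided resolutions of the conflict are limit points (Theorem 5.4).

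A rough numerical integration, used in no proof, gives $e^{\omega/2}\approx3.4$. The effect is therefore visible on ordinary grids.

## 2. Related Works

Constrained feedback equilibria on a fixed grid are studied in [6, 7, 10]. The quasi-policy approach is extended to mixed hierarchies in [5], and constrained open-loop Stackelberg games are treated in [3]. Our question is how the exact solution depends on the grid. Başar and Haurie [2] introduced feedback Stackelberg solutions in continuous time through vanishing stage lengths; see [8] for a recent LQ treatment. For a single player, LQ problems with terminal constraints are described by singular Riccati solutions [14].

Two earlier observations of nonconvergence are closest to ours. Schied, Strehle and Zhang [12] study a liquidation game without quadratic transaction costs. Its open-loop equilibria oscillate between two accumulation points as the grid is refined, and any positive quadratic cost restores convergence. Our games have strictly convex input costs, and the oscillation takes place on the logarithmic scale. Salizzoni, Hall and Kamgarpour [11] relate cycles of the discrete coupled Riccati recursion to periodic equilibria on long horizons, and give numerical evidence of attraction to such cycles. Here the horizon is fixed, attraction is proved, and the period is independent of the game.

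Our tools are classical. Removing a scaling symmetry and studying a return map is how Fuller's chattering phenomenon is analyzed [13]. The use of exterior powers to prove orbital stability follows Muldowney [9].

## 3. Constrained Feedback Stackelberg Rendezvous Games

Consider the dynamics and costs
$$\dot x=Ax+B_1u^1+B_2u^2,\qquad x\in\mathbb R^n,\quad u^i\in\mathbb R,\tag{3.1}$$
$$J^i=\int_0^T\big(x^\top Q_ix+(u^i)^2\big)\,dt+x(T)^\top F_ix(T).\tag{3.2}$$
A row vector $H$ defines the *gap* $p=Hx$ and the *relative speed* $v=HAx$. The terminal constraints are
$$p(T)=0,\qquad v(T)=0.\tag{3.3}$$

**Assumption 3.1.** The matrices $Q_i$ and $F_i$ are positive semidefinite, $HB_i=0$, and $HAB_i\ne0$, for $i=1,2$.

Thus $\dot p=v$, and each input acts on the gap as an acceleration. Reference values and a nonzero target gap can be included through a constant state. After rescaling $u^i$ and $J^i$, we assume $HAB_i=1$. We use coordinates $x=(v,p,z)$ with $z\in\mathbb R^{n-2}$.

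Let $\tau=T-t$ be the time to go. A prime denotes $d/d\tau$, and $j$ denotes the player other than $i$. The coupled Riccati equations are
$$P_i'=A^\top P_i+P_iA+Q_i-P_iB_iB_i^\top P_i-P_iB_jB_j^\top P_j-P_jB_jB_j^\top P_i,\tag{3.4}$$
with policies $u^i=-B_i^\top P_ix$. We call a play *admissible* if both inputs are square integrable and (3.3) holds. A pair of policies is a *continuous-time feedback equilibrium* if, from every initial time and state, its play is admissible and no unilateral deviation with an admissible play lowers the deviator's cost.

### 3.1. Three Approximations

In a discrete game with step $h$, player $i$ pays $h(x^\top Q_ix+(u^i)^2)$ per stage, plus the terminal cost. At each stage player 1 moves first, and player 2 observes that move. A player who violates one of its constraints pays $+\infty$. The FSE is defined by backward induction, as in [7]. Uniqueness will refer to the positions from which the constraints can be met.

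**(a) Sampling with shared constraints.** The inputs are constant on each step, (3.1) is integrated exactly, and both players are bound by (3.3). Here we assume that the step responses $s_i(t)=\int_0^tHe^{Ar}B_i\,dr$ are not proportional. Two cars with different linear drag coefficients satisfy this condition.

**(b) Euler's scheme with assigned constraints.** The dynamics are $x^+=x+h(Ax+B_1u^1+B_2u^2)$. Player 2 is bound by $v(T)=0$. Player 1 is bound by $p(T)=0$, which is imposed at the penultimate stage, where the final gap is determined.

**(c) Penalties in continuous time.** We drop (3.3), add $h^{-3}p(T)^2$ to $J^1$ and $h^{-1}v(T)^2$ to $J^2$, and take the feedback Nash equilibrium given by (3.4).

In each case $x^\top P_i^h(\tau)x$ denotes player $i$'s equilibrium cost with time $\tau$ to go.

**Remark 3.2.** The condition in (a) cannot be dropped. For identical double integrators with only input costs, the follower meets both shared constraints alone. The leader then does nothing, and the equilibrium converges. The same happens for those vehicles under Euler's scheme with shared constraints. The experiment in [7] is nonlinear and has different terminal constraints, and we make no claim about it.

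## 4. Double Integrator Games

We first treat the game $\dot v=u^1+u^2$, $\dot p=v$, with $Q_i=F_i=0$. Put
$$A_0=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad \Lambda=\operatorname{diag}(\tfrac12,\tfrac32).$$
A *split pair* is a pair $(c_1c_1^\top,c_2c_2^\top)$ with $c_1,c_2\in\mathbb R^2$ linearly independent. If the value matrices form a split pair, player $i$ is responsible only for the quantity $c_i^\top x$.

### 4.1. The Riccati Flow

Let $C$ have rows $c_1^\top,c_2^\top$ and columns $\gamma,\eta$. A split pair determines $C\in GL^+:=\{\det C>0\}$ up to sign. On split pairs, (3.4) becomes
$$C'=CA_0-M(\gamma)C,\qquad M(\gamma)=\begin{pmatrix}\gamma_1^2/2&\gamma_1\gamma_2\\ \gamma_1\gamma_2&\gamma_2^2/2\end{pmatrix}.\tag{4.1}$$
With $\sigma=\log\tau$ and $\hat C=C\tau^\Lambda$, we obtain the autonomous equation
$$\frac{d\hat C}{d\sigma}=\hat C(A_0+\Lambda)-M(\hat\gamma)\hat C.\tag{4.2}$$

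### 4.2. Backward Induction

With unit step, the discrete dynamics are $v^+=v+u$ and $p^+=p+v+\theta u$, where $u=u^1+u^2$. Here $\theta=\frac12$ in (a) and $\theta=0$ in (b). With $k$ stages to go, set
$$y=\big(v,\ p+(k-\theta)v\big).$$
An input $u$ that is followed by $k$ further stages adds $b_ku$ to $y$, where $b_k=(1,k)^\top$.

Suppose the continuation values form a split pair. We can write them as $E_i\xi_i^2$, where $y=\xi_1d_1+\xi_2d_2$, and normalize so that $\det(d_1,d_2)=E_1E_2$.

Now add a preceding move of player $i$ in the direction $b_k=\beta_1d_1+\beta_2d_2$. In terms of the coordinates $\xi$ after the move, the optimal input is $-\phi_i\xi_i$, where $\phi_i=E_i\beta_i$. Hence
$$d_i\leftarrow d_i+\phi_ib_k,\qquad E_i\leftarrow E_i+\phi_i^2,\tag{4.3}$$
and the other player's data are unchanged. Both $\det(d_1,d_2)$ and $E_1E_2$ are multiplied by $1+E_i\beta_i^2$. So the pair stays split, and the normalization is preserved.

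A full stage applies (4.3) to player 2 and then to player 1. If $d_i(k),E_i(k)$ are the data with $k$ stages to go, then
$$\phi_2(k)=\frac{\det(d_1(k),b_k)}{E_1(k)},\qquad \phi_1(k)=\frac{\det(b_k,d_2(k))}{E_2(k+1)}.\tag{4.4}$$

### 4.3. A Unique Attracting Cycle

**Lemma 4.1 (Compactness).**
(i) Solutions of (4.2) in $GL^+$ exist for all $\sigma\ge0$. The forward orbit of a compact subset of $GL^+$ is relatively compact in $GL^+$.
(ii) If the recursion (4.3)–(4.4) starts from a split pair at $k=2$, then the rescaled value matrices $(k^\Lambda P_i(k)k^\Lambda)_{i=1,2}$ stay in a compact set of split pairs.

**Lemma 4.2 (Oscillation).** Along every solution of (4.1) in $GL^+$, the function $\gamma_1$ has arbitrarily large zeros, and all its zeros are simple.

**Theorem 4.3 (Limit Cycle).** The flow induced by (4.2) on split pairs has exactly one periodic orbit $\Gamma=(\Gamma_1,\Gamma_2)$. It attracts every split pair, and its three nontrivial Floquet multipliers lie in the open unit disc. If $\omega$ is its minimal period, then
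$$\Gamma_1(\sigma+\omega/2)=\Gamma_2(\sigma).$$
Over one period, the range of each $\Gamma_i$ traces a loop of degree $\pm1$ in the projective line.

All proofs are in the Appendix. We fix a parametrization of $\Gamma$ from now on.

## 5. From Double Integrators to General LQ Games

### 5.1. Rescaling at the Terminal Time

Define
$$S_\tau=\operatorname{diag}(\tau^{1/2},\tau^{3/2},\tau^{-1/4}I_{n-2}),\qquad \Pi_i=S_\tau(P_i-F_i)S_\tau .$$
Since $\dot p=v$ and $HAB_i=1$,
$$\tau S_\tau^{-1}AS_\tau=A_0\oplus0+O(\tau^{1/4}),\qquad \tau^{1/2}S_\tau^{-1}B_i=(1,0,0)^\top+O(\tau^{1/4}),\qquad \tau^{1/2}S_\tau=O(\tau^{1/4}).\tag{5.1}$$
All three expressions are polynomials in $\tau^{1/4}$. Therefore (3.4) takes the form
$$\frac{d\Pi}{d\sigma}=\mathcal F(\Pi,e^{\sigma/4}),\qquad \Pi=(\Pi_1,\Pi_2),\tag{5.2}$$
with $\mathcal F$ polynomial. The field $\mathcal F(\cdot,0)$ is the rescaled Riccati field of the double integrator, augmented by states $\dot z=0$. We regard split pairs as pairs of $n\times n$ matrices by padding with zeros.

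**Lemma 5.1.** For the field $\mathcal F(\cdot,0)$ on all pairs of symmetric $n\times n$ matrices, the nontrivial Floquet multipliers of $\Gamma$ lie in the open unit disc. For each $\varphi\in\mathbb R/\omega\mathbb Z$, equation (5.2) has a unique solution with
$$\Pi(\sigma;\varphi)=\Gamma(\sigma+\varphi)+O(e^{\sigma/4})\qquad(\sigma\to-\infty).$$
These solutions exist on a common half-line and depend continuously on $\varphi$.

Let $P(\tau;\varphi)$ be the corresponding solutions of (3.4). Let $(0,T_*)$ be the largest open interval on which all of them exist. Thus $0<T_*\le\infty$.

Next, let $\Pi_k^h$ be the rescaling of $P^h(kh)$ at $\tau=kh$.

**Lemma 5.2.** For small $h$, the games (a) and (b) with at least two stages have a unique FSE. For each of (a), (b) and (c), the following hold.

(i) For fixed $k\ge2$, $\Pi_k^h\to\Pi_k^0$ as $h\to0$. The sequence $(\Pi_k^0)$ lies in a compact set of split pairs and, apart from padding, does not depend on the game.

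(ii) Uniformly for $\Pi^h_k$ and $kh$ bounded, $k$ large and $h\ge0$,
$$\Pi^h_{k+1}=\Pi^h_k+k^{-1}\mathcal F\big(\Pi^h_k,(kh)^{1/4}\big)+O(k^{-2}).\tag{5.3}$$

### 5.2. Asymptotic Periodicity and Nonconvergence

**Theorem 5.3 (Log-Periodic Law).** Let Assumption 3.1 hold. Fix one of the approximations (a), (b), (c), with non-proportional step responses in case (a). There is a constant $\varphi_0$, depending only on this choice, such that the following hold for every $0<T<T_*$.

1. For every $0<\delta<T$,
$$\max_{k:\ \delta\le kh\le T}\big\|P^h(kh)-P(kh;\varphi_0-\log h)\big\|\longrightarrow0\qquad(h\to0).\tag{5.4}$$
2. Each $P(\cdot;\varphi)$ defines a continuous-time feedback equilibrium, and $\varphi\mapsto P(T;\varphi)$ is injective on $\mathbb R/\omega\mathbb Z$.
3. Along $h=T/K$ with integers $K\to\infty$, the limit points of $P^h(T)$ are exactly the pairs $P(T;\varphi)$. For almost every initial state, neither the pair of equilibrium costs nor the pair of equilibrium inputs converges.
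4. If the roles of the players in the approximation are exchanged, then (5.4) holds with $\varphi_0+\omega/2$ in place of $\varphi_0$.

We call the game *uncoupled* if $x=(x^1,x^2)$, the matrix $A$ is block diagonal, $B_i$ acts only on $x^i$, and $Q_i,F_i$ involve only $x^i$. Player $i$'s *private optimum* is then the input that minimizes $J^i$ in the absence of (3.3).

**Theorem 5.4 (Either Player May Yield).** For an uncoupled game satisfying Assumption 3.1, $T_*=\infty$. For every horizon, every initial state and each $i\in\{1,2\}$, there is a phase $\varphi$ at which player $i$ plays its private optimum. Under the hypotheses of Theorem 5.3, both of these plays are limit points along $h=T/K$.

The oscillation does not depend on the players being exactly indifferent to each other's effort.

**Proposition 5.5.** Add $\varepsilon_i(u^j)^2$ to the running cost of player $i$, and the corresponding term $\varepsilon_iP_jB_jB_j^\top P_j$ to (3.4). If $\varepsilon_1,\varepsilon_2\ge0$ are small enough, parts 1–3 of Theorem 5.3 remain true. The family $P(\cdot;\varphi)$, the bound $T_*>0$, the phase and the period now depend on $\varepsilon$. The period tends to $\omega$ as $\varepsilon\to0$.

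## 6. Example

Two cars with slightly different linear drag start at rest. They must change their gap, finish at equal speed, and each pays for its own input only. We use approximation (a).

For a fixed number $K$ of stages and vanishing drag, the proof of Lemma 5.2 reduces the game to (4.3)–(4.4), started from
$$d_1(2)=(1,0)^\top,\qquad d_2(2)=(1,1)^\top,\qquad E_1(2)=E_2(2)=1.$$
Evaluating this recursion numerically, the leader bears more than 99% of the total cost for $K=5$ and less than 1% for $K=17$. The cars, their objectives and the order of play are the same in both cases. Theorem 5.4 shows that, for any fixed pair of distinct drag coefficients, such reversals never stop.

## 7. Conclusions

For the two-player LQ rendezvous games and the approximations considered here, refining the grid does not select an equilibrium. It moves the solution around a circle of equilibria at a universal logarithmic rate. In particular, a prediction of who yields can be determined by the time step. We have not treated vector inputs, inequality constraints or nonlinear dynamics. It would be useful to know which other constraints produce such cycles, and whether a natural selection rule removes them.

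## Appendix A. Proofs

### Proof of Lemma 4.1

*Continuous time.* Start (4.1) at $\tau=1$. We have $(\det C)'=-\frac12|\gamma|^2\det C$. We may therefore choose positive solutions of $E_i'=\gamma_i^2E_i$ with
$$W:=E_1E_2=(\det C)^{-2}.$$
Put $w_1=E_2\sqrt{E_1}\,\gamma_1$ and $w_2=E_1\sqrt{E_2}\,\gamma_2$. By (4.1), $w_1'=E_2\sqrt{E_1}\,\eta_1$ and $w_2'=E_1\sqrt{E_2}\,\eta_2$. Differentiating again gives
$$w_1''=-\frac{w_2}{E_1},\qquad w_2''=\frac{w_1}{E_2},\qquad E_1'=(w_2'')^2,\qquad E_2'=(w_1'')^2,\qquad w_1w_2'-w_2w_1'=W.\tag{A.1}$$
Since $E_i$ is nondecreasing, $w$ solves a linear system with bounded coefficients. Hence the solution is global.

Up to sign, the entries of the first row of $C^{-1}$ are $w_j'/\sqrt{E_i}$, and those of the second row are $w_j/\sqrt{E_i}$. By (A.1) and the Cauchy–Schwarz inequality, they are $O(\tau^{1/2})$ and $O(\tau^{3/2})$, respectively. So $\hat C^{-1}$ is bounded. Its determinant is $\sqrt W/\tau^2$, and it remains to bound $W/\tau^4$ from below.

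We claim that there is an absolute constant $\kappa>0$ such that
$$W(2s)\le32\,W(s)\quad\Longrightarrow\quad W(s)\ge\kappa s^4.\tag{A.2}$$
Assume the hypothesis. Then each $E_i$ grows by a factor of at most 32 on $[s,2s]$. Let $\|\cdot\|$ be the $L^2$ norm on that interval. By (A.1),
$$\|w_j''\|\lesssim\sqrt{E_i(s)},\qquad \|w_i\|\lesssim E_j(s)\sqrt{E_i(s)}.$$
For $0<\epsilon<\frac14$ we have
$$\|f'\|\lesssim\epsilon s\|f''\|+(\epsilon s)^{-1}\|f\|,\tag{A.3}$$
as one sees by comparing $f'$ with a difference quotient over a distance $\epsilon s$. Integrating the last identity of (A.1) now gives
$$sW(s)\le\|w_1\|\|w_2'\|+\|w_2\|\|w_1'\|\lesssim\epsilon sW(s)+(\epsilon s)^{-1}W(s)^{3/2}.$$
A small fixed $\epsilon$ proves (A.2).

Thus $m(s)=W(s)/s^4$ satisfies $m(2s)\ge\min\{2m(s),\kappa/16\}$. Since $W$ is nondecreasing, $\inf m>0$. All bounds are uniform on compact sets of initial data, which proves (i).

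*Discrete time.* Put $w_1(k)=\det(b_k,d_2(k))$, $w_2(k)=\det(d_1(k),b_k)$ and $W=E_1E_2$. Write $\partial w(k)=w(k+1)-w(k)$. Since $d_i(k+1)-d_i(k)=\phi_i(k)b_k$,
$$\partial w_1(k)-\partial w_1(k-1)=-\phi_2(k),\qquad \partial w_2(k)-\partial w_2(k-1)=\phi_1(k),$$
$$w_1(k)\,\partial w_2(k)-w_2(k)\,\partial w_1(k)=W(k+1).$$
Together with (4.3)–(4.4), these are the discrete forms of (A.1). Inequality (A.3) holds for differences on $\{s,\dots,2s-1\}$ once $\epsilon s\ge2$. The same estimates, with sums, give (A.2) for large integers $s$. Hence $W(k)\gtrsim k^4$.

By (4.3) and the Cauchy–Schwarz inequality, the matrix with columns $k^{-\Lambda}d_i(k)/\sqrt{E_i(k)}$ is bounded. Its determinant $\sqrt{W(k)}/k^2$ is bounded below. The rows of its inverse are the rescaled covectors of the two players in the coordinates $k^{-\Lambda}y$. The change from $k^{-\Lambda}y$ to $k^{-\Lambda}(v,p)^\top$ is a bounded shear, and (ii) follows. ∎

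### Proof of Lemma 4.2

The Wronskian in (A.1) is positive. So the zeros of $w_1$ are simple, and the polar angle of $(w_1,w_2)$ is strictly increasing.

Suppose $w_1$ has only finitely many zeros. Then $(w_1,w_2)$ eventually stays in an open quadrant. The system (A.1) is invariant under
$$(w_1,w_2,E_1,E_2)\mapsto(w_2,-w_1,E_2,E_1).$$
It therefore suffices to exclude the case $w_1,w_2>0$ on some $[\tau_0,\infty)$.

In that case $w_1$ is positive and concave. Consequently
$$w_1'\ge0,\qquad w_1=O(\tau),\qquad \int_{\tau_0}^\infty \frac{w_2}{E_1}\,d\tau<\infty.$$
The Wronskian identity gives $w_2'>0$. Also $0<w_2''=w_1/E_2=O(\tau)$. Hence $w_2'$ is increasing, $w_2=O(\tau^3)$, and
$$E_1(\tau)=E_1(\tau_0)+\int_{\tau_0}^\tau(w_2'')^2=O\big(\tau w_2'(\tau)\big).$$
It follows that $w_2/(\tau w_2')$ is integrable. By the Cauchy–Schwarz inequality,
$$\Big(\int_{\tau_0}^s\tau^{-1/2}d\tau\Big)^2\le\int_{\tau_0}^s\frac{w_2}{\tau w_2'}\,d\tau\int_{\tau_0}^s\frac{w_2'}{w_2}\,d\tau=O(\log s).$$
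The left side grows linearly in $s$, a contradiction. ∎

### Proof of Theorem 4.3

By Lemma 4.1, all estimates below are uniform for $\hat C(0)=C(1)$ in a compact subset of $GL^+$.

*Step 1: contraction of three-dimensional volumes.* Write a solution of the variational equation as $\delta C=XC$, so that also $\delta\hat C=X\hat C$. Then $X'=XM-MX-\delta M$, with $\delta\gamma=X\gamma$. In components,
$$X_{ii}'=-\gamma_i^2X_{ii}-\gamma_1\gamma_2X_{ji},\qquad X_{ij}'=-\tfrac12|\gamma|^2X_{ij}-\gamma_i^2X_{ji}-2\gamma_1\gamma_2X_{jj}.$$
This four-dimensional linear system has trace $-2|\gamma|^2$.

We use the Euclidean norm $|X|^2=2X_{11}^2+2X_{22}^2+X_{12}^2+X_{21}^2$. Then
$$-\tfrac12(|X|^2)'=\sum_i\big(2\gamma_i^2X_{ii}^2+4\gamma_1\gamma_2X_{ii}X_{ji}\big)+\tfrac12|\gamma|^2(X_{12}+X_{21})^2.$$
For $t\in[0,1]$ and real $\alpha,\beta$,
$$2t\alpha^2+4\sqrt{t(1-t)}\,|\alpha\beta|+\beta^2\le\tfrac{13}{8}(2\alpha^2+\beta^2).$$
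Indeed, this reduces to $4t^2-\frac{21}4t+\frac{65}{32}\ge0$, and that polynomial has negative discriminant. Taking $t=\gamma_i^2/|\gamma|^2$ and using $\frac12(X_{12}+X_{21})^2\le X_{12}^2+X_{21}^2$, we obtain
$$-\tfrac12(|X|^2)'\le\tfrac{13}8|\gamma|^2|X|^2.$$

Let $\mathcal S$ be the propagator from time $1$ to time $\tau$, and let
$$R=\exp\int_1^\tau|\gamma|^2=\frac{W(\tau)}{W(1)}\asymp\tau^4.$$
We have shown that $\det\mathcal S=R^{-2}$ and $\|\mathcal S^{-1}\|\le R^{13/8}$. In dimension four this gives
$$\|\wedge^3\mathcal S\|=\det\mathcal S\cdot\|\mathcal S^{-1}\|\le R^{-3/8}=O(\tau^{-3/2}).\tag{A.4}$$

*Step 2: two explicit solutions.* Equation (4.1) is invariant under time translation and under $C(\tau)\mapsto C(\lambda\tau)\lambda^\Lambda$. The corresponding variations are $C'$ and $\tau C'+C\Lambda$. In the variable $X$ they equal $\tau^{-1}Y$ and $Z$, where
$$Y=\hat CA_0\hat C^{-1}-M(\hat\gamma),\qquad Z=Y+\hat C\Lambda\hat C^{-1}.$$
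Note that $Z\hat C$ is the vector field (4.2).

The matrices $Y$ and $Z$ are linearly independent at every point of $GL^+$. Otherwise a nontrivial combination of the two variations would vanish at one time, and hence at all times:
$$(\alpha\tau+\beta)C'=-\alpha C\Lambda.$$
The column $\gamma$ would then have constant direction for large $\tau$, contrary to Lemma 4.2. By compactness, $|Y\wedge Z|$ is bounded below along the orbits.

Decompose a solution with $|X|=1$ at $\sigma=0$ as $X=X^\perp+\alpha(\sigma)Y+\beta(\sigma)Z$, with $X^\perp$ orthogonal to $Y$ and $Z$. Applying (A.4) to $X\wedge\tau^{-1}Y\wedge Z$ gives $|X^\perp|=O(e^{-\sigma/2})$.

In the time $\sigma$, the variational equation has bounded coefficients, and $Y,Z$ have bounded derivatives. Since $e^{-\sigma}Y$ and $Z$ are solutions, $d\alpha/d\sigma=-\alpha+O(|X^\perp|)$. Therefore
$$\operatorname{dist}\big(X(\sigma),\mathbb RZ\big)=O(e^{-\sigma/2}).\tag{A.5}$$

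*Step 3: the return map.* The set
$$\Sigma=\{\hat\gamma_1=0,\ \hat\gamma_2>0,\ \hat\eta_1<0\}$$
is convex, and $\Sigma\cup(-\Sigma)=GL^+\cap\{\hat\gamma_1=0\}$. On this union $d\hat\gamma_1/d\sigma=\hat\eta_1\neq0$. By Lemma 4.2, every orbit crosses $\Sigma$ and $-\Sigma$ alternately and infinitely often. Following the flow to the next crossing and changing sign defines a smooth map $\mathcal P:\Sigma\to\Sigma$.

By compactness, the crossings are uniformly transversal and the return times are bounded below. Up to sign, $D\mathcal P^m$ is the linearized flow followed by projection onto the section along the vector field. By (A.5), $\|D\mathcal P^m\|$ decays exponentially in $m$, uniformly on compact subsets of $\Sigma$.

Apply this to the segment joining two points of $\Sigma$. Their iterates approach each other exponentially. Taking the points to be $\hat C$ and $\mathcal P(\hat C)$ shows that the iterates form a Cauchy sequence, and its limit lies in $\Sigma$ by Lemma 4.1. Thus $\mathcal P$ has a unique fixed point. It attracts every point of $\Sigma$, and $D\mathcal P$ has spectral radius less than one there. This yields $\Gamma$ and the statement about its multipliers.

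*Step 4: the remaining assertions.* Let $\omega$ be the return time at the fixed point. In a half-open interval of length $\omega$, the function $\hat\gamma_1$ has exactly one zero, which is simple. So $\omega$ is the minimal period of $\Gamma$, and the loop $\operatorname{range}\Gamma_1$ has degree $\pm1$.

Exchanging the players maps orbits to orbits. By uniqueness it acts on $\Gamma$ as a time shift. This shift has order two, because $\Gamma_1\ne\Gamma_2$. Hence it equals $\omega/2$, and the statement about the degree passes to $\Gamma_2$. ∎

### Proof of Lemma 5.1

*Floquet multipliers.* Let $C(\tau)$ be the solution of (4.1) that corresponds to $\Gamma$. Put $\tilde C=C\oplus I_{n-2}$, and write a variation of the unscaled equations as $\delta P_i=\tilde C^\top N_i\tilde C$. Pad $\gamma$ with zeros, let $e_i$ be the unit vectors, and set $G=\operatorname{diag}(\gamma_1^2,\gamma_2^2,0,\dots,0)$. Linearizing (3.4) gives
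$$N_i'=-\tfrac12(GN_i+N_iG)-\gamma_i\big(e_i\gamma^\top N_j+N_j\gamma e_i^\top\big).\tag{A.6}$$
The variation $\delta\Pi_i$ is obtained from $N_i$ by conjugating with the bounded, boundedly invertible matrix $\hat C\oplus I$, and multiplying by $\tau^{-1/4}$ for each $z$ index. The three blocks of (A.6) decouple.

- In the upper left $2\times2$ block, the variations with $(N_1)_{22}=(N_2)_{11}=0$ are tangent to the split pairs and are covered by Theorem 4.3. On the quotient, $(N_i)_{jj}'=-\gamma_j^2(N_i)_{jj}$. The multipliers are $\exp(-\int_0^\omega\hat\gamma_j^2\,d\sigma)<1$.
- In the mixed block, fix $l>2$. The entries $(N_i)_{jl}$ satisfy $(N_i)_{jl}'=-\frac12\gamma_j^2(N_i)_{jl}$ and are bounded. When they vanish, $\mu=((N_1)_{1l},(N_2)_{2l})^\top$ satisfies $\mu'=-M\mu$. Thus $\mu=C(\tau)e^{-\tau A_0}\mu_0=O(\tau^{-1/2})$. After multiplication by $\tau^{-1/4}$, all multipliers of this block have modulus less than one.
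- The lower right block of $N_i$ is constant, and its rescaling decays like $\tau^{-1/2}$.

This proves the first assertion. In particular, the linearized propagator $\mathcal U_\varphi(\sigma,s)$ along $\Gamma(\cdot+\varphi)$ is bounded uniformly for $s\le\sigma$.

*Existence and uniqueness.* Write $\Pi=\Gamma(\cdot+\varphi)+\Delta$. The required solution is characterized by
$$\Delta(\sigma)=\int_{-\infty}^\sigma\mathcal U_\varphi(\sigma,s)\,g_\varphi(s,\Delta(s))\,ds,$$
where $g_\varphi$ is the remainder of (5.2) after linearizing $\mathcal F(\cdot,0)$. It satisfies
$$g_\varphi=O(e^{s/4}+|\Delta|^2),\qquad \partial_\Delta g_\varphi=O(e^{s/4}+|\Delta|).$$
Take any sufficiently large ball for the norm $\sup_{\sigma\le\sigma_0}e^{-\sigma/4}|\Delta(\sigma)|$. If $\sigma_0$ is sufficiently negative, the integral operator is a contraction of this ball, uniformly in $\varphi$. Existence, uniqueness and continuity follow. ∎

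We record a consequence. Fix $T<T_*$. On $(-\infty,\log T]$, the linearization of (5.2) along $\Pi(\cdot;\varphi)$ differs from the periodic one by the integrable term $O(e^{\sigma/4})$. Its forward propagator is therefore bounded.

Suppose $\tilde\Pi$ solves (5.2) up to a defect on $[\sigma_1,\sigma_2]\subset(-\infty,\log T]$. Let $\epsilon$ bound both its initial distance from $\Pi(\sigma_1;\varphi)$ and the $L^1$ norm of the defect. By variation of constants, the error $\Delta$ satisfies $|\Delta(\sigma)|\lesssim\epsilon+\int_{\sigma_1}^\sigma|\Delta|^2$ as long as $|\Delta|\le1$. Hence, uniformly in $\varphi$,
$$\sup_{[\sigma_1,\sigma_2]}|\tilde\Pi-\Pi(\cdot;\varphi)|=O(\epsilon)\quad\text{whenever }\epsilon(1+\sigma_2-\sigma_1)\text{ is small.}\tag{A.7}$$

### Proof of Lemma 5.2

We distribute the terminal cost over the stages by adding $x^{+\top}F_ix^+-x^\top F_ix$ to each stage cost. This replaces $P_i$ by $P_i-F_i$ and leaves the equilibrium unchanged.

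*(i).* Substitute $x=S_h\hat x$ and $u^i=h^{-1/2}\hat u^i$, and drop the hats. By (5.1), the stage dynamics converge to those of Section 4.2, with $z^+=z$. The stage costs converge to $(u^i)^2$. Let $u^i$ and $a^i$ be the penultimate and last inputs, and let $y=(y_1,y_2)$ be taken with two stages to go.

In (a), the matrix through which $(a^1,a^2)$ enters (3.3) has determinant equal to a nonzero multiple of $(\dot s_1s_2-s_1\dot s_2)(h)$. This analytic function is not identically zero, so it is nonzero for small $h>0$. The constraints therefore determine both last inputs.

Given the state and $u^1$, the feasible triples $(u^2,a^1,a^2)$ thus form a line, and the follower selects a point on it through $u^2$. In the limit the constraints read
$$y+b_1(u^1+u^2)+b_0(a^1+a^2)=0.$$
Since $b_0$ and $b_1$ are independent, we may also parametrize the line by $a^2$, with coefficients that converge as $h\to0$. In the limit,
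$$u^2=-y_2-u^1,\qquad a^1=y_2-y_1-a^2.$$
The follower minimizes $(u^2)^2+(a^2)^2$ and takes $a^2=0$. The leader minimizes $(u^1)^2+(a^1)^2$ and takes $u^1=0$. Both limiting problems are strictly convex, so the values converge. The limits $(y_1-y_2)^2$ and $y_2^2$ form a split pair.

In (b), each limiting problem is either strictly convex or a nonsingular linear equation, so the values again converge. The limiting solution has $a^1=0$ and $a^2=u^2=-(y_1+u^1)/2$. The leader's constraint $y_2+u^1+u^2=0$ then gives $u^1=y_1-2y_2$. The values $(y_1-2y_2)^2$ and $2(y_1-y_2)^2$ form a split pair.

At all earlier stages, the continuation costs are nonnegative quadratic forms and the input weights are positive. Each move therefore has a unique minimizer, which depends continuously on the data. This proves existence, uniqueness and convergence for fixed $k$. Compactness follows from Lemma 4.1(ii).

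In (c), use the same substitution and the time $\tau/h$. The equations converge to those of the double integrator, with the split initial values $p^2$ and $v^2$. The claim follows from continuous dependence and Lemma 4.1(i).

*(ii).* For (c), this is Taylor's formula. For (a) and (b), put $\tau=kh$ and substitute $x=S_\tau\hat x$, $u^i=\tau^{-1/2}\hat u^i$. By (5.1), one stage becomes a step of length $1/k$ for an LQ game with bounded coefficients.

Multiply the stage objectives by $k$. Player $i$'s objective then has coefficient $1+O(1/k)$ on $(\hat u^i)^2$ and coefficient $O(1/k)$ on $\hat u^1\hat u^2$. So the follower's reaction to the leader has slope $O(1/k)$, and both policies equal the rescaled policies $-B_i^\top P_ix$ up to $O(1/k)$.

Substituting these policies gives one Euler step of (3.4), in these coordinates, with error $O(k^{-2})$. Changing the scale from $\tau$ to $\tau(1+1/k)$ gives (5.3). The same computation applies to the limiting game, which is the case $h=0$. ∎

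### Proof of Theorem 5.3

Let $\Psi_s$ be the flow of $\mathcal F(\cdot,0)$. We use the asymptotic phase theorem for a periodic orbit whose nontrivial multipliers lie in the open unit disc [4, Chapter IX]. It gives $\nu>0$, a neighborhood of $\Gamma$, and a map $\vartheta$ from that neighborhood to $\mathbb R/\omega\mathbb Z$, such that
$$\Psi_s(\Pi)=\Gamma(\vartheta(\Pi)+s)+O(e^{-\nu s}),\qquad s\ge0.\tag{A.8}$$
Along these orbits the variational equation is an integrable perturbation of the periodic one. Hence the maps $\Psi_s$, $s\geq0$, are uniformly Lipschitz near $\Gamma$, and so is $\vartheta$.

*Part 1.* By Theorem 4.3 and Lemma 5.1, $\Gamma$ attracts compact sets of split pairs uniformly. The sequence $\Pi^0_k$ stays in such a set. By (5.3), it follows $\Psi$ with vanishing error on every bounded interval of $\log k$. Hence $\operatorname{dist}(\Pi^0_k,\Gamma)\to0$.

Fix a large $k_1$. For small $h$, Lemma 5.2(i) shows that $\Pi^h_{k_1}$ is close to $\Gamma$. By (5.3), step $l$ differs from the flow over time $\log((l+1)/l)$ by $O(l^{-2}+l^{-1}(lh)^{1/4})$. We sum these errors using the uniform Lipschitz bound. For $k_1\le m\le k\le h^{-1/2}$, this gives
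$$\big|\Pi^h_k-\Psi_{\log(k/m)}(\Pi^h_m)\big|+\big|\vartheta(\Pi^h_k)-\vartheta(\Pi^h_m)-\log(k/m)\big|=O(m^{-1}+h^{1/8}),\tag{A.9}$$
with phases compared modulo $\omega$. By induction on $k$, the case $m=k_1$ also keeps the sequence in the neighborhood where these bounds apply.

For $h=0$, (A.9) holds for all $k\ge m\ge k_1$. Therefore
$$\varphi_0:=\lim_{k\to\infty}\big(\vartheta(\Pi^0_k)-\log k\big)$$
exists. It depends only on the approximation, by Lemma 5.2(i).

Put $k_2=\lfloor h^{-1/4}\rfloor$, $k_3=\lfloor h^{-1/2}\rfloor$ and $\varphi_h=\vartheta(\Pi^h_{k_2})-\log k_2$. In (A.9), take $k=k_2$, let $h\to0$, and then let $m\to\infty$. This shows that $\varphi_h\to\varphi_0$.

Next take $m=k_2$ and $k=k_3$. By (A.8), (A.9) and Lemma 5.1, for some $0<\nu'\le1/8$,
$$\Pi^h_{k_3}=\Gamma(\varphi_h+\log k_3)+O(h^{\nu'})=\Pi\big(\log(k_3h);\,\varphi_h-\log h\big)+O(h^{\nu'}).$$
For $k\ge k_3$, interpolate $\Pi^h_k$ linearly in $\sigma=\log(kh)$. As long as the sequence is bounded, (5.3) shows that the interpolant solves (5.2) with a defect of $L^1$ norm $O(1/k_3)$. The remaining interval has length $O(\log(1/h))$.

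Estimate (A.7) and induction on $k$ now give
$$\Pi^h_k=\Pi\big(\log(kh);\,\varphi_h-\log h\big)+O(h^{\nu'}),\qquad k_3\le k\le T/h.$$
Uniform continuity in the phase yields (5.4).

*Part 2.* Every phase is a limit point of $\varphi_0-\log h$ along $h=\tau/K$, for each fixed $\tau$. This holds because $\log K\to\infty$ while its increments tend to zero. By (5.4), the matrices $P_i(\tau;\varphi)$ are therefore positive semidefinite.

If player $j$ uses its policy, then (3.4) gives
$$\frac d{dt}\big(x^\top P_ix\big)+x^\top Q_ix+(u^i)^2=\big(u^i+B_i^\top P_ix\big)^2.\tag{A.10}$$
Suppose both players use their policies. By (A.10), both inputs are square integrable and $x^\top(P_1+P_2)x$ is bounded. In particular, $x$ is continuous up to $T$. The upper left block of $\Gamma_1+\Gamma_2$ is uniformly positive definite, and $\tau^{1/4}z\to0$. So $(\tau^{-1/2}v,\tau^{-3/2}p)$ is bounded, and the play is admissible.

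Along any admissible play, the Cauchy–Schwarz inequality gives $v=o(\tau^{1/2})$ and $p=o(\tau^{3/2})$. Thus $S_\tau^{-1}x\to0$, and $x^\top(P_i-F_i)x\to0$. Integrating (A.10) yields
$$J^i=x_0^\top P_i(T;\varphi)x_0+\int_0^T\big(u^i+B_i^\top P_ix\big)^2dt.$$
This proves the equilibrium property, and the same argument applies from any initial time.

If $P(T;\varphi)=P(T;\tilde\varphi)$, the two solutions agree on $(0,T]$. Then $\Gamma(\sigma+\varphi)-\Gamma(\sigma+\tilde\varphi)$ is periodic and tends to zero as $\sigma\to-\infty$. It vanishes identically, so $\varphi=\tilde\varphi$ modulo $\omega$.

*Part 3.* The description of the limit points follows from (5.4) and the first observation in Part 2. Along a subsequence with limiting phase $\varphi$, the policies converge locally uniformly on $[0,T)$, and hence so do the inputs.

For two distinct phases, some $P_i(T;\varphi)-P_i(T;\tilde\varphi)$ is nonzero. Off the zero set of this quadratic form, the two limiting plays have different costs, and therefore different inputs.

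*Part 4.* Exchanging the roles exchanges the two components of $\Pi^0_k$. By Theorem 4.3, this adds $\omega/2$ to the asymptotic phase. The family $P(\cdot;\varphi)$ does not depend on the approximation. ∎

### Proof of Theorem 5.4

Let $L_i(\tau)$ be the value matrix of player $i$'s private problem. It exists for all $\tau\ge0$, and it satisfies $L_i(0)=F_i$ and $L_iB_j=0$. Define
$$\bar A=A-\sum_iB_iB_i^\top L_i,\qquad \Phi'=\Phi\bar A,\qquad \Phi(0)=\begin{pmatrix}HA\\H\end{pmatrix},\qquad q_i=\Phi B_i.$$
Thus $\Phi(\tau)x$ is the final value of $(v,p)$ when both players follow their private optima.

Substitution shows that
$$P_i=L_i+\Phi^\top c_ic_i^\top\Phi\tag{A.11}$$
solves (3.4) whenever
$$c_i'=-\tfrac12\gamma_i^2c_i-(c_i^\top q_j)\gamma_jc_j,\qquad \gamma_i:=c_i^\top q_i.\tag{A.12}$$
Let $c_1,c_2$ be independent, with dual basis $f_1,f_2$. Then $f_i'=\gamma_iq_i-\frac12\gamma_i^2f_i$, so that
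$$(|f_i|^2)'\le|q_i|^2,\qquad \big(\log|\det(f_1,f_2)|\big)'=\tfrac12|\gamma|^2\ge0.$$
Hence such solutions of (A.12) exist for all later $\tau$ and remain independent.

We next show that $P(\cdot;\varphi)$ has the form (A.11). As $\tau\to0$,
$$S_\tau(L_i-F_i)S_\tau=O(\tau^{1/2}),\qquad \tau^{-\Lambda}\Phi(\tau)S_\tau=\begin{pmatrix}1&0&0\\1&1&0\end{pmatrix}+O(\tau^{1/4}).$$
At $\tau=\epsilon$ we can therefore choose data of the form (A.11) whose rescaling is within $O(\epsilon^{1/4})$ of $\Pi(\log\epsilon;\varphi)$. By (A.7), the resulting solutions converge to $P(\cdot;\varphi)$ on $(0,T_*)$ as $\epsilon\to0$.

The form (A.11) is preserved in the limit, because $\Phi$ has rank two. For small $\tau$ the vectors $c_1,c_2$ are independent, since the rescaled solution is close to $\Gamma$. By uniqueness for (3.4), the solution continues through (A.12) for all $\tau$. Thus $T_*=\infty$.

For small $\tau$, the loop $\varphi\mapsto\mathbb Rc_i(\tau;\varphi)$ has degree $\pm1$, by Theorem 4.3. The degree is constant in $\tau$, so at $\tau=T$ the loop covers the projective line. We may therefore choose $\varphi$ with
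$$c_i(T;\varphi)^\top\Phi(T)x_0=0.$$
By (A.11), player $i$'s cost then equals its private minimum. The private minimizer is unique, so player $i$ plays it. The last assertion follows from Theorem 5.3. ∎

### Proof of Proposition 5.5

The new terms perturb $\mathcal F(\cdot,0)$ by a polynomial field of size $O(\varepsilon)$. Apply the implicit function theorem to a local return map, using Lemma 5.1. The orbit $\Gamma$ persists as a nearby periodic orbit $\Gamma^\varepsilon$, with nearby period and with nontrivial multipliers in the open unit disc. The neighborhood and constants in (A.8) can be chosen independently of small $\varepsilon$. The construction in Lemma 5.1 and the estimate (A.7) apply to $\Gamma^\varepsilon$.

The limiting problems in Lemma 5.2 remain nonsingular, and (5.3) holds for the perturbed field. For fixed $k_1$, the limit $\Pi^0_{k_1}$ depends continuously on $\varepsilon$. Choose $k_1$ large for the unperturbed game, and then take $\varepsilon$ small. Then $\Pi^0_{k_1}$ is close to $\Gamma^\varepsilon$, which is all that is needed to start the induction for (A.9).

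The upper left block of $\Gamma_1^\varepsilon+\Gamma_2^\varepsilon$ remains positive definite. The proofs of parts 1–3 now apply as before, with the additional running cost included in (A.10). ∎

## References

[1] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.

[2] T. Başar and A. Haurie, Feedback equilibria in differential games with structural and modal uncertainties, in *Advances in Large Scale Systems*, vol. 1, JAI Press, 1984.

[3] S. Ghosh and P. V. Reddy, Open-loop Stackelberg LQ difference games with coupled-affine inequality constraints: an exact OCP–LCS/LCQP reformulation, arXiv:2609.04928, 2026.

[4] P. Hartman, *Ordinary Differential Equations*, 2nd ed., SIAM, 2002.

[5] H. Khan, D. H. Lee, J. Li, T. Qiu, C. Ellis, J. Milzman, W. Suttle and D. Fridovich-Keil, Efficiently solving mixed-hierarchy games with quasi-policy approximations, arXiv:2602.01568, 2026.

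[6] F. Laine, D. Fridovich-Keil, C.-Y. Chiu and C. Tomlin, The computation of approximate generalized feedback Nash equilibria, *SIAM J. Optim.* 33 (2023); arXiv:2101.02900.

[7] J. Li, S. Sojoudi, C. Tomlin and D. Fridovich-Keil, The computation of approximate feedback Stackelberg equilibria in multi-player nonlinear constrained dynamic games, arXiv:2401.15745, 2024.

[8] Q. Lü, B. Ma and H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317, 2026.

[9] J. S. Muldowney, Compound matrices and ordinary differential equations, *Rocky Mountain J. Math.* 20 (1990).

[10] P. V. Reddy and G. Zaccour, Feedback Nash equilibria in linear-quadratic difference games with constraints, *IEEE Trans. Automat. Control* 62 (2017).

[11] G. Salizzoni, S. Hall and M. Kamgarpour, Bridging finite and infinite-horizon Nash equilibria in linear quadratic games, preprint, 2025.

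[12] A. Schied, E. Strehle and T. Zhang, High-frequency limit of Nash equilibria in a market impact game with transient price impact, *SIAM J. Financial Math.* 8 (2017).

[13] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.

[14] P. Brunovský and J. Komorník, The Riccati equation solution of the linear-quadratic problem with constrained terminal state, *IEEE Trans. Automat. Control* 26 (1981).
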